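# Limits of Backward Adjoint Recursions for Discrete Optimal Control Problems with Nondifferentiable Costs

Claude

*Autonomous unpublished manuscript*

**Abstract** In convex discrete optimal control with differentiable costs, one backward pass yields the gradient of the optimal value function. We ask how accurate such a pass can be for nondifferentiable costs. The recursions considered carry one adjoint vector and correct it by a function of the stationarity residual, chosen deterministically from the current and later stages. Each recursion gives an explicit upper estimate of the subdifferential. We prove that every such rule overestimates, on some single-input problem, by a factor exponential in the state dimension $n$. For linear corrections and horizon $N$, the factor can be forced to be $c_\varepsilon N^{1/2-\varepsilon}$ with $n=O_\varepsilon(\log N)$. Conversely, suppose that there are at most $n$ inputs, the controls are unconstrained, the parameter enters through the initial state, and the subdifferentials of the costs satisfy a centering condition. Then linear corrections achieve the factor $\min\{\sqrt{2n(N+1)},\,2^{O(n^3)}\}$ times the centering constant.

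**Keywords** Discrete optimal control · Optimal value functions · Nondifferentiable costs · Adjoint recursions · Lower bounds

**Mathematics Subject Classification** 49K40 · 90C31 · 93C55 · 46B07

## 1 Introduction

Subdifferentials of optimal value functions in discrete optimal control are usually described by adjoint systems. Results of this kind are due to Kien et al. [13], Chieu and Yao [8], Toan and Yao [16], and An and Toan [3]. Bolte, Pauwels and Traoré [6] give an adjoint formula for definable nonsmooth problems, which produces elements of a conservative field.

Our starting point is Theorem 10 of An, Huong and Xu [2], which has two parts. For differentiable convex costs, it computes the gradient of the value function $V$ by a backward recursion. For nondifferentiable convex costs, it encloses $\partial V$ in the solution set of a system of inclusions. The second description is implicit, because a subgradient selected at a late stage may make the stationarity condition of an earlier stage unsolvable. The natural improvement would be a backward recursion that remains accurate without differentiability, by feeding the stationarity residual back into the adjoint vector.

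This paper shows how far that improvement can go. As in dynamic programming, the correction at stage $k$ may depend in any deterministic way on stages $k,\dots,N$, but not on earlier stages.

- Every rule, even one with discontinuous nonlinear corrections, overestimates by a factor of at least $(8/7)^{\lfloor (n-1)/2\rfloor}$ on some single-input problem with $V(w)=|w|$.
- Every linear rule loses a factor $c_\varepsilon N^{1/2-\varepsilon}$ on some such problem with $n=O_\varepsilon(\log N)$.
- For the problems of Section 2.1 under the centering condition $(\mathrm C_\sigma)$, the exponent $1/2$ is optimal. Moreover, one linear rule loses at most $\sigma2^{O(n^3)}$, whatever the horizon.

The closest earlier results concern projection constants and state estimation. Our basic example uses the classical projection constant $4/3$ of the hexagonal norm (see [5]). However, a single well-chosen projection onto an $n$-dimensional space loses at most $\sqrt n$ [11]. The exponential loss comes from the order in which the projections must be chosen.

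After time reversal, our recursions are the error equations of observers under bounded noise. Exact set-valued observers are studied in [9, 15], ellipsoidal ones in [4], the nonoptimality of the Kalman filter in [14], and practical comparisons in [1]. Our $\sqrt N$ upper bound is the classical passage from pointwise to energy bounds, as in [4], and is included to show sharpness. To our knowledge, the lower bounds and the horizon-independent bound for backward rules are new.

Section 2 formulates the problem. Sections 3 and 4 contain the two geometric results on which the bounds rest, and Section 5 applies them to control problems. Examples and concluding remarks follow. Throughout, $e_i$ denotes a coordinate vector and $A^*$ the adjoint of $A$.

## 2 Preliminaries

### 2.1 Problem Formulation

Let $W$ and $U$ be Euclidean spaces with $\dim U\le n$. Given finite convex costs $h_k$ and linear maps $A_k,B_k,T$, put

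$$V(w)=\inf\Big\{\sum_{k=0}^{N-1}h_k(x_k,u_k)+h_N(x_N)\ \Big|\ x_0=Tw,\ \ x_{k+1}=A_kx_k+B_ku_k\Big\},\tag{2.1}$$

where $w\in W$, $x_k\in\mathbb R^n$ and $u_k\in U$. This is a special case of the model in [2], with one cost-free stage added in front to produce $Tw$.

Fix $\bar w$ and an optimal process $(\bar x,\bar u)$. Put $D_k=\partial h_k(\bar x_k,\bar u_k)$ for $k<N$, and

$$D_N=\partial h_N(\bar x_N)\times\{0\},\qquad A_N=0,\qquad B_N=0,\qquad p_{N+1}=0.$$

A *selection* is a sequence $g_k=(a_k,b_k)\in D_k$. It is *consistent* if the vectors defined by the first equation below also satisfy the second:

$$p_k=a_k+A_k^*p_{k+1},\qquad b_k+B_k^*p_{k+1}=0,\qquad k=N,\dots,0.\tag{2.2}$$

We call $b_k+B_k^*p_{k+1}$ the *residual* at stage $k$.

**Lemma 1** *The set $\partial V(\bar w)$ consists of the vectors $T^*p_0$ generated by consistent selections.*

*Proof* Let $J(w,u)$ be the total cost, a finite convex function. By the sum and chain rules, $\partial J(\bar w,\bar u)$ consists of the vectors $\big(T^*p_0,(b_k+B_k^*p_{k+1})_{k<N}\big)$, where the selection is arbitrary and $p$ solves the first equation in (2.2). By the subgradient inequality, $w^*\in\partial V(\bar w)$ if and only if $(w^*,0)\in\partial J(\bar w,\bar u)$. □

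A *correction* is any map $\kappa_k:U\to\mathbb R^n$ with $\kappa_k(0)=0$. Consider the explicit recursion

$$p_k=a_k+A_k^*p_{k+1}+\kappa_k\big(b_k+B_k^*p_{k+1}\big),\qquad k=N,\dots,0,\tag{2.3}$$

and let $E$ be the set of outputs $T^*p_0$ over **all** selections. Lemma 1 gives

$$\partial V(\bar w)\subset E.$$

For differentiable costs, the only selection is consistent by Fermat's rule. Then equality holds, and (2.3) is the procedure of [2, Thm. 10].

Every linear function of $(p_{k+1},a_k,b_k)$ that equals $a_k+A_k^*p_{k+1}$ whenever the residual vanishes has the form (2.3), with a linear correction $\kappa_k=K_k^*$.

**Definition 1** A *backward rule* chooses $\kappa_k$ as a function of the dimensions, of $N$ and $k$, and of the data $(A_j,B_j,h_j,\bar x_j,\bar u_j)_{j\ge k}$. It is *linear* if all its corrections are linear maps.

No continuity or computability of the rule is assumed.

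### 2.2 Auxiliary Concepts

Upper bounds require a nondegeneracy assumption (see Example 2). For $\sigma\ge1$, consider the following condition.

$(\mathrm C_\sigma)$ There is a consistent selection $g^0$ with $g_k^0+(2\sigma)^{-1}(D_k-D_k)\subset D_k$ for all $k$.

It holds for some $\sigma$ if a consistent selection lies in the relative interiors of the sets $D_k$. It holds with $\sigma=1$ if the costs are seminorms and the reference process is zero.

Let $\rho(n,N)$ be the infimum of the numbers $\rho$ for which some linear backward rule guarantees

$$E-E\subset\sigma\rho\,\big(\partial V(\bar w)-\partial V(\bar w)\big)\tag{2.4}$$

for every $\sigma$ and every problem (2.1) with state dimension $n$ and horizon $N$ that satisfies $(\mathrm C_\sigma)$.

We use two classical theorems.

- **John [10].** For every origin-symmetric convex body $\Delta$ of dimension $s$, there is an origin-centered ellipsoid $\mathcal B$ with $\mathcal B\subset\Delta\subset\sqrt s\,\mathcal B$.
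- **Kashin [12].** For every $\delta\in(0,1)$ there is $c>0$ such that each $\mathbb R^m$ has a subspace of codimension at most $\delta m$ on which $\|y\|_1\ge c\sqrt m\,\|y\|_2$.

## 3 Corrections of Discrete Parallelepipeds

The next lemma turns $m$ overestimated quantities into one that is overestimated by a larger factor. It allows a triangular matrix because a correction can alter quantities computed earlier.

For a subspace $H\subset\mathbb R^m$, call $\Phi:\mathbb R^m\to\mathbb R^m$ *$H$-equivariant* if $\Phi(y+h)=\Phi(y)+h$ for all $y$ and all $h\in H$. We treat two cases.

**(a)** $m=3$, $\lambda=8/7$, and arbitrary maps $\Phi$ are allowed.

**(b)** $\varepsilon\in(0,1/2)$, $m=m(\varepsilon)\ge3$ is sufficiently large, $\lambda=m^{1/2-\varepsilon}$, and only linear maps $\Phi$ are allowed.

**Lemma 2** *Let $S=y^0+G\{-1,1\}^m$, where $G$ is triangular and $|G_{jj}|\ge\eta>0$ for all $j$. In either case, there are a linear map $R$ sending $[-1,1]^m$ into itself and a nonzero subspace $H$ with the following property. For every allowed $H$-equivariant map $\Phi$, some linear functional $\psi$ satisfies*

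$$|\psi|\le1\ \text{ on } H\cap[-1,1]^m,\qquad \operatorname{diam}\psi(\Phi(RS))\ge2\lambda\eta .$$

*Proof* If some row of $G$ has $\ell_1$-norm at least $\lambda\eta$, take $R=I$, $H=\mathbb R^m$, and the corresponding coordinate functional. Assume from now on that all rows have smaller $\ell_1$-norm.

*Case (a).* Write $G=\operatorname{diag}(G_{jj})(I+Q)$. Then $\|Q\|_{\infty\to\infty}\le1/7$, so $\|G^{-1}\|_{\infty\to\infty}\le 7/(6\eta)$. Put

$$\tau=6\eta/7,\qquad R=\tau G^{-1},\qquad H=\{y\mid y_1+y_2+y_3=0\}.$$

The sign vectors $s^i=(1,1,1)-2e_i$ are congruent modulo $H$. Hence

$$\Phi(Ry^0+\tau s^i)-\Phi(Ry^0-\tau s^i)=2\tau s^i+z,$$

with $z$ independent of $i$. The functionals $\psi_i(y)=y_i-(y_1+y_2+y_3)/3$ agree with the coordinates on $H$ and sum to zero. Choose $i$ with $\psi_i(z)\le0$. Since $\psi_i(s^i)=-4/3$, we obtain $\psi_i(2\tau s^i+z)\le-8\tau/3=-2\lambda\eta$.

*Case (b).* Take $R=I$, and let $H$ be given by Kashin's theorem with $\delta=\varepsilon/4$. Let $t$ be its codimension and $P_H$ the orthogonal projection onto it. Put $G'=P_H\Phi G$.

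Since $P_H\Phi$ is the identity on $H$, the matrix $G'-G$ has rank at most $t$. The decreasingly ordered singular values therefore satisfy $s_j(G')\ge s_{j+t}(G)$. The row bound gives $s_1(G)\le m\eta$, and triangularity gives $\prod_js_j(G)\ge\eta^m$. By the arithmetic–geometric mean inequality,

$$\sum_js_j(G')\ge\sum_{j>t}s_j(G)\ge(m-t)\,m^{-t/(m-t)}\eta\ge\tfrac12m^{1-\varepsilon/2}\eta .$$

The columns of $G'$ belong to $H$, and the sum of their Euclidean norms dominates the nuclear norm of $G'$. Thus

$$\sum_{i,j}|G'_{ij}|\ge c\sqrt m\sum_j\|G'e_j\|_2\ge\tfrac c2m^{3/2-\varepsilon/2}\eta .$$

If $m^{\varepsilon/2}\ge2/c$, some row $i$ of $G'$ has $\ell_1$-norm at least $\lambda\eta$. Take $\psi(y)=(P_Hy)_i$. □

## 4 Sequential Choice of Projections

Fix $\nu\ge2$ and consider the following game. A position consists of a vector space $Y$ of dimension at most $\nu$ and sets $P\subset Z\subset Y$. Initially all three are $\{0\}$. An opponent makes any sequence of the following moves, within the dimension bound.

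- **Extension.** Replace $Y,P,Z$ by $Y\times\mathbb R$, $P\times[-1,1]$, $Z\times[-1,1]$.
- **Quotient.** Replace $Y,P,Z$ by their images under a linear map $\pi$ with one-dimensional kernel.
- **Section.** Name a nonzero functional $g$ on $Y$. The player chooses a projection $\Pi$ onto $\ker g$, and the position becomes $\ker g$, $P\cap\ker g$, $\Pi Z$.

The player does not know the future moves.

**Theorem 1** *There is an absolute constant $C_0$ such that the player can maintain $Z\subset2^{C_0\nu^3}P$ throughout the game.*

The strategy is Gaussian elimination with a preference for recent basis vectors, combined with occasional renewal of the basis. A related idea appears in Chan's streaming algorithms [7], which maintain a basis for a growing point set with an accuracy independent of the length of the stream.

Put $\Theta=4^{\nu+1}$, $\mu_i=(4\Theta)^i$ and $\mu=\mu_{\nu+1}$. For $s\in\mathbb R^m$ with $m\le\nu+1$, and for $q\ge0$, define

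$$[s]_q=\sum_{i>q}\mu_i|s_i|.$$

An *elimination at $l$* replaces $s$ by $s'=(s_i-c_is_l)_{i\ne l}$, renumbered consecutively, where $|c_i|\le\Theta^{l-i}$.

**Lemma 3** *An elimination at $l$ satisfies $[s']_q\le[s]_q-\frac12[s]_{l-1}$ for $0\le q<l$.*

*Proof* Entries below $l$ keep their weights. The weights of entries above $l$ are divided by $4\Theta$. The coefficient of $|s_l|$ in the resulting bound is at most

$$\sum_{i<l}\mu_i\Theta^{l-i}+\sum_{l<i\le m}\mu_{i-1}\Theta^{l-i}\le\frac{\mu_l}3+\frac{\Theta^l}3\le\frac{\mu_l}2 .\qquad\square$$

*Proof of Theorem 1*

**Step 1. The strategy.** Each extension creates a scalar variable $\xi_j$. Earlier vectors of variables are padded with zeros. At every moment there are a linear map $L$ and a subspace $F$ such that

$$Z=\{L\xi\mid\|\xi\|_\infty\le1\},\qquad P=\{L\xi\mid \xi\in F,\ \|\xi\|_\infty\le1\}.$$

Indeed, an extension replaces $(L,F)$ by $(L\times I,F\times\mathbb R)$, a quotient by $(\pi L,F)$, and a section by $(\Pi L,F\cap\ker gL)$.

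The player keeps an ordered basis $v_1,\dots,v_m$ of $Y$ and *witnesses* $\varphi_i\in F$ with $L\varphi_i=v_i$. For $y\in Y$, the notation $[y]_q$ refers to its coordinates in this basis.

Suppose that a spanning list has a unique relation $\sum t_iv_i=0$, up to scale. To *reduce* the list means to discard the pair $(v_l,\varphi_l)$ for which $\Theta^l|t_l|$ is largest. Coordinates then undergo an elimination at $l$, with $c_i=t_i/t_l$.

The responses to the three moves are as follows.

- After an extension, append the new coordinate vector. Its witness is the unit vector of the new variable.
- After a quotient, apply $\pi$ to the basis and reduce.
- At a section, choose $l$ maximizing $\Theta^l|g(v_l)|$ and project along $v_l$. With $c_i=g(v_i)/g(v_l)$, replace $(v_i,\varphi_i)$ by $(v_i-c_iv_l,\varphi_i-c_i\varphi_l)$, and discard the $l$th pair. The coordinates of $\Pi y$ are those of $y$ with the $l$th deleted.

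The player also uses a fourth operation, the *renewal* defined below, which appends a vector and reduces. In each operation other than an extension, call $l$ the *pivot*.

For $0\le q\le\nu$, cut the sequence of operations after each operation with pivot at most $q$. The pieces are the *$q$-phases*; there is only one $0$-phase. For $q<\nu$, a $q$-phase consists of $(q+1)$-phases, all but the last ending with pivot exactly $q+1$.

Let $M$ be the least integer with $(4/3)^M\ge300\nu\mu^2$, and put $R_q=(M+5)^{\nu-q}\mu$. For $1\le q<\nu$, the *mature part* of a $q$-phase is the part following its $M$th operation with pivot $q+1$. Let $Z^q$ be the subset of $Z$ obtained using only variables created in the current $q$-phase. Define $Z^q_*$ likewise, using only variables created in its mature part.

A *renewal of level $q$*, where $1\le q<\nu$, is available when some $z\in Z_*^q$ has $[z]_0\ge4R_{q+1}$. Write $z=L\xi$, where $\|\xi\|_\infty\le1$ and $\xi$ uses only variables of the mature part. Put $\theta=\mu/R_{q+1}\le1$, append

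$$v_{m+1}=\theta z,\qquad \varphi_{m+1}=\theta\Big(\xi-\sum_s\beta_s\varphi^{(s)}\Big),\tag{4.1}$$

and reduce. Here $s$ runs over the sections performed so far in the mature part. Just before section $s$, with functional $g$ and pivot $l$, we take $\varphi^{(s)}=\varphi_l$ and $\beta_s=g(y^{(s)})/g(v_l)$, where $y^{(s)}$ is the image under $L$ of the part of $\xi$ then existing.

To see that (4.1) is a witness, follow $\xi$ through the mature part, subtracting $\beta_s\varphi^{(s)}$ at section $s$. This subtraction replaces the image $y^{(s)}$ by $\Pi y^{(s)}\in\ker g$. By induction, the corrected vector stays in $F$ and has the same image as the uncorrected one.

After every move, the player performs renewals as long as one is available. Renewals do not change $L$, $F$, $P$ or $Z$.

**Step 2. Bounds on coordinates.** We claim that at all times

$$\begin{aligned}
[z]_0&\le5R_{q+1}&&(z\in Z_*^q,\ 1\le q<\nu),\\
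[z]_0&\le R_q&&(z\in Z^q,\ 1\le q\le\nu),\\
[z]_q&\le2R_{q+1}&&(z\in Z^q,\ 0\le q<\nu).
\end{aligned}\tag{4.2}$$

By Lemma 3, $[L\xi]_0$ never increases for a fixed $\xi$. A new variable contributes at most $\mu_\nu$. No renewal is available just before a move, so the first bound follows.

A $\nu$-phase contains at most $\nu$ extensions, and $\nu\mu_\nu\le\mu$. This proves the second bound for $q=\nu$. The variables of a $q$-phase come from at most $M$ initial $(q+1)$-phases and from the mature part. Downward induction therefore gives the bound $(M+5)R_{q+1}=R_q$.

For the third bound, consider the variables of the current $q$-phase that precede the current $(q+1)$-phase. Let $\gamma$ be the maximum of $[L\xi]_q$ over $\|\xi\|_\infty\le1$ using only these variables. At the start of the phase, $\gamma=0$. Extensions and operations with pivot above $q+1$ do not increase $\gamma$. An operation with pivot $q+1$ replaces it by at most $(\gamma+R_{q+1})/2$, by Lemma 3. Hence $\gamma\le R_{q+1}$. The current $(q+1)$-phase adds at most $R_{q+1}$, which proves (4.2).

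We next show that *a renewal of level $q$ has pivot at most $q$*. Its relation vector $t=(\theta z_1,\dots,\theta z_m,-1)$ satisfies $[t]_0>4\mu$ and, by (4.2), $[t]_q\le3\mu$. If the pivot $l$ exceeded $q$, then

$$\sum_{i\le q}\mu_i|t_i|\le\Theta^l|t_l|\sum_{i<l}4^i\le\tfrac13\mu_l|t_l|\le\mu,$$

a contradiction. The renewal therefore ends the current $q$-phase and resets $Z^q_*$ to $\{0\}$. In particular, fewer than $\nu$ renewals follow any move.

**Step 3. Bounds on witnesses.** Fix a variable $j$ and follow the vector $a=(\varphi_1(j),\dots,\varphi_m(j))$, which is zero before $j$ is created. Every operation with pivot $l$ subjects $a$ to an elimination at $l$. In a renewal, this happens after $\varphi_{m+1}(j)$ has been appended.

Call the value of $\frac12[a]_{l-1}$ just before the elimination the *loss* of the operation. Assign the *gain* $\mu|\varphi_{m+1}(j)|$ to a renewal, the gain $\mu$ to the creation of $j$, and zero gain to other operations. We need three facts.

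(F1) Over a stretch of operations whose pivots all exceed $q$, the final value of $[a]_q$ plus the total loss is at most the initial value plus the total gain.

(F2) Immediately after an operation with pivot $l\le q$, the value $[a]_q$ is at most the loss of that operation.

(F3) The gain of the renewal (4.1) is at most $\mu|\xi_j|$ plus $10\mu^2$ times the total loss of the sections in the mature part.

The first two follow from Lemma 3. For the third, (4.2) gives

$$|\beta_s|\le\sum_i\Theta^{l-i}|y_i^{(s)}|\le5\mu_lR_{q+1},$$

while $\mu_l|\varphi^{(s)}(j)|$ is at most twice the loss of section $s$.

Call a renewal of level $q$ *ordinary* if its $q$-phase began after the creation of $j$.

*Claim. An ordinary renewal of level $q$ has gain at most $\alpha/(5\nu)$, where $\alpha$ is the value of $[a]_q$ at the start of its $q$-phase.*

We argue by downward induction on $q$. Consider one of the $(q+1)$-phases within this $q$-phase. If it is the last one, omit the final renewal. Let $\alpha'$, $I$ and $\Lambda$ be the initial value of $[a]_q$, the total gain and the total loss of this stretch.

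All pivots in the stretch exceed $q$. Hence all its renewals have levels $q'>q$, and they are ordinary. (For $q=\nu-1$ there are none.) Each ends a $q'$-phase that began either at the start of the stretch or just after an operation of the stretch with pivot at most $q'$. Summing the induction hypothesis over the fewer than $\nu$ levels, and using (F2) and (F1), we get

$$I\le(\alpha'+\Lambda)/5,\qquad\Lambda\le\alpha'+I.$$

Thus $I\le\alpha'/2$ and $\Lambda\le3\alpha'/2$.

Unless the stretch is the last one, it ends with an elimination at $q+1$, which at least halves $[a]_q$. The next stretch then starts with $[a]_q\le(\alpha'+I)/2\le3\alpha'/4$. The loss in the mature part, before the final renewal, is consequently at most

$$\sum_{i\ge M}\tfrac32(3/4)^i\alpha=6(3/4)^M\alpha .$$

Since $\xi_j=0$, (F3) and the choice of $M$ prove the claim.

Now let $I$ denote the total gain since the start of the game. By (F1), both $[a]_0$ and the total loss are at most $I$. By the claim and (F2), ordinary renewals contribute at most $I/5$. So $I\le\frac54I'$ at all times, where $I'$ is the total gain of the other operations.

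The creation of $j$ sets $I'=\mu$. After that, at most one renewal of each level is not ordinary. By (F3), such a renewal replaces $I'$ by at most $I'+\mu+\frac{25}2\mu^2I'\le13\mu^2I'$. Therefore

$$[a]_0\le(13\mu^2)^\nu\tag{4.3}$$

at all times and for every $j$.

**Step 4. Conclusion.** Let $y=\sum y_iv_i\in Z=Z^0$. The vector $\varphi=\sum y_i\varphi_i$ belongs to $F$ and satisfies $L\varphi=y$. By (4.2) and (4.3), $\|\varphi\|_\infty\le2R_1(13\mu^2)^\nu$. Since $\log\mu=O(\nu^2)$ and $M=O(\nu^2)$, this bound is $2^{O(\nu^3)}$. □

## 5 Explicit Estimates for Parametric Discrete Optimal Control Problems

### 5.1 Lower Bounds

Call a problem (2.1) *elementary* if

$$W=U=\mathbb R,\qquad h_k(x,u)=|\langle c_k,x\rangle|\ \ (k<N),\qquad h_N=0,\qquad V(w)=|w|.$$

We take $\bar w=0$ and the zero process as reference. Then $\partial V(0)=[-1,1]$ and $(\mathrm C_1)$ holds.

**Theorem 2** *Let $d\ge0$ be an integer.*

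(i) *If $n\ge2d+1$ and $N\ge3^{d+1}$, then for every backward rule there is an elementary problem with $\operatorname{diam}E\ge2(8/7)^d$.*

(ii) *For every $\varepsilon\in(0,1/2)$ there is $m=m(\varepsilon)\ge3$ with the following property. If $n\ge(m-1)d+1$ and $N\ge3m^d$, then for every linear backward rule there is an elementary problem with $\operatorname{diam}E\ge2m^{(1/2-\varepsilon)d}$.*

*Proof* Take $m$ and $\lambda$ from case (a) or case (b) of Section 3, respectively. We construct the stages in the order $N-1,N-2,\dots$. By Definition 1, the correction of a stage is determined as soon as that stage is specified, and later choices in the construction cannot change it.

Call the coordinates of $p$ *registers*. We use three kinds of stage.

- An *input* has $A_k=I$, $B_k=0$, $c_k=e_i$. It sends $p$ to $p+\xi_ke_i$, where $\xi_k\in[-1,1]$ is the selection.
- A *map* has $B_k=0$, $c_k=0$. It applies the linear map $A_k^*$, which we may choose freely.
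- A *test* has $A_k=I$, $c_k=0$, $B_ku=ug$ for a vector $g$. It sends $p$ to $p+\kappa_k(\langle g,p\rangle)$.

The residual of an input or a map is zero, so the correction has no effect there.

We prove the following statement by induction on $d$. Suppose that $i+(m-1)d\le n$. After any stages already constructed, we can add a *block* of at most $3m^d-2$ stages with these properties.

1. If the incoming vector $p$ vanishes in registers $i,\dots,n$, the outgoing vector is $p+f(\xi)$. Here $\xi$ lists the selections in the block, $f$ does not depend on $p$, and $f(\xi)$ vanishes in the registers above $i$.
2. If, in addition, all residuals in the block vanish, then $f(\xi)\in[-1,1]e_i$.
3. The $i$th coordinate of $f$ takes two values at distance at least $2\lambda^d$.

For $d=0$, use one input.

For $d\ge1$, first add blocks of depth $d-1$ at registers $i,i+1,\dots,i+m-1$, in this order. By property 1, each receives an admissible incoming vector, and their contributions add. Let $y\in\mathbb R^m$ be the resulting contents of these $m$ registers.

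In each block, allow just the two selections supplied by property 3. Then $y$ ranges over a set

$$S=y^0+G\{-1,1\}^m,$$

where $|G_{jj}|\ge\lambda^{d-1}$. The matrix $G$ is upper triangular by property 1. On the other hand, for any selection with zero residuals, $y\in[-1,1]^m$ and the registers below $i$ are unchanged.

Obtain $R$ and $H$ from Lemma 2 with $\eta=\lambda^{d-1}$. Add a map applying $R$ to $y$ and fixing the other registers. Then add one test for each vector in a basis of $H^\perp\subset\mathbb R^m$, placed in these $m$ registers.

The action of each test on $y$ is $H$-equivariant. So is their composition $\Phi$, which is linear if the rule is linear. Since $\Phi$ is now determined, we may choose $\psi$ as in Lemma 2. Add a final map that writes $\psi(y)$ into register $i$, clears all higher registers, and fixes the lower ones.

No test reads a register below $i$, and no map transfers the contents of such a register. Hence property 1 holds. Lemma 2 gives properties 2 and 3. The number of stages is at most

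$$m(3m^{d-1}-2)+m+1\le3m^d-2.$$

This completes the induction.

Apply the statement with $i=1$ and $p_N=0$, and put $Tw=we_1$. Consistent selections fill a symmetric interval $[-\gamma,\gamma]$ in the first register, with $\gamma\le1$. Add a stage with $A_k=I$, $B_k=0$ and $c_k=(1-\gamma)e_1$. Fill the remaining stages with identity maps.

Then $\operatorname{diam}E\ge2\lambda^d$, and $\partial V(0)=[-1,1]$ by Lemma 1. Since $V$ is finite, convex and positively homogeneous, $V(w)=|w|$. □

**Remark 1** The costs of an elementary problem depend only on the state. The implicit system (5.23) of [2] therefore coincides with (2.2) and describes $\partial V(0)$ exactly. The whole loss in Theorem 2 comes from replacing that system by a backward recursion.

### 5.2 Upper Bounds

**Theorem 3** *For problems (2.1) satisfying $(\mathrm C_\sigma)$, there are linear backward rules that guarantee (2.4) with*

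(i) $\rho=\sqrt{2n(N+1)}$;

(ii) *$\rho=2^{Cn^3}$, where $C$ is an absolute constant.*

*Proof* Put $\Delta_k=(D_k-D_k)/2$, and take selections from the sets $\Delta_k$ instead of $D_k$. Let $P_k$ be the set of vectors $p_k$ given by selections that are consistent at stages $N,\dots,k$. Let $Z_k$ be the set given by (2.3) with arbitrary selections.

For linear corrections, $E-E=2T^*Z_0$. By $(\mathrm C_\sigma)$ and Lemma 1, $\partial V(\bar w)$ contains a translate of $\sigma^{-1}T^*P_0$. It thus suffices to obtain $Z_0\subset\rho P_0$.

Write

$$\Psi_k(p,a,b)=a+A_k^*p,\qquad\Gamma_k(p,a,b)=b+B_k^*p.$$

Suppose that $\Pi$ projects a subspace $Y$ onto $Y\cap\ker\Gamma_k$. Then $\Psi_k\Pi-\Psi_k$ vanishes on $Y\cap\ker\Gamma_k$. Hence there is a linear map $K_k^*$ with

$$\Psi_k\Pi=\Psi_k+K_k^*\Gamma_k\quad\text{on }Y.\tag{5.1}$$

We may therefore specify corrections by specifying projections.

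By John's theorem, $\operatorname{span}\Delta_k$ has a Euclidean norm $|\cdot|_k$ whose unit ball $\mathcal B_k$ satisfies $\mathcal B_k\subset\Delta_k\subset\sqrt{2n}\,\mathcal B_k$.

(i) Let $S_k$ be the space of vectors $p_k$ generated by consistent sequences $g_j\in\operatorname{span}\Delta_j$, $j\ge k$. Let $\|p_k\|_k^2$ be the minimum of $\sum_{j\ge k}|g_j|_j^2$ over the sequences generating $p_k$. This defines a Euclidean norm on $S_k$ whose unit ball lies in $P_k$.

In (5.1), use the orthogonal projection of $S_{k+1}\times\operatorname{span}\Delta_k$ for the product Euclidean norm. The corrected recursion then satisfies $p_k\in S_k$ and

$$\|p_k\|_k^2\le\|p_{k+1}\|_{k+1}^2+|g_k|_k^2 .$$

Hence $\|p_0\|_0^2\le2n(N+1)$.

(ii) Let $Q_k$ be the cube circumscribed about $\mathcal B_k$ in an orthonormal basis. Then $\Delta_k\subset\sqrt{2n}\,Q_k$ and $Q_k\subset\sqrt{2n}\,\Delta_k$. Replacing all the $\Delta_k$ by $Q_k$ thus costs a single factor $2n$.

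After this replacement, stage $k$ is a sequence of moves in the game of Section 4. Forming the product with $Q_k$ takes at most $2n$ extensions. Imposing $\Gamma_k=0$ takes a sequence of sections, where coordinates of $\Gamma_k$ that vanish on the current space are skipped. Finally, the restriction of $\Psi_k$ is a composition of quotients and an isomorphism onto a subspace of $\mathbb R^n$.

The dimension never exceeds $3n$. The projections supplied by Theorem 1 depend only on stages $k,\dots,N$, and their composition defines $K_k^*$ by (5.1). Thus $Z_0\subset2n\,2^{27C_0n^3}P_0$ for the original sets. □

**Corollary 1** *For every $n\ge1$,*

$$(8/7)^{\lfloor(n-1)/2\rfloor}\le\sup_N\rho(n,N)\le2^{Cn^3}.$$

*For every $\varepsilon\in(0,1/2)$ there are $c_\varepsilon,C_\varepsilon>0$ such that, whenever $N\ge3$ and $n\ge C_\varepsilon\log N$,*

$$c_\varepsilon N^{1/2-\varepsilon}\le\rho(n,N)\le\sqrt{2n(N+1)} .$$

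*Proof* Use Theorem 3 for the upper bounds. For the lower bounds, take $d=\lfloor(n-1)/2\rfloor$ in Theorem 2(i) and $d=\lfloor\log_m(N/3)\rfloor$ in Theorem 2(ii). □

**Remark 2** Suppose that the costs are seminorms, the reference process is zero, and $\kappa_k=K_k^*$. Along the process generated by the feedback $u_k=K_kx_k$, recursion (2.3) gives

$$\langle T^*p_0,w\rangle=\sum_{k<N}\big(\langle a_k,x_k\rangle+\langle b_k,u_k\rangle\big)+\langle a_N,x_N\rangle .$$

The support function of $E$ is therefore the cost of this feedback. So, for seminorm costs, the bounds of Corollary 1 also hold for the best worst-case ratio between the cost of a linear feedback designed backward in time and the optimal cost.

**Remark 3** Read the stages in decreasing order as time, with $a_k$ as process noise and $b_k$ as measurement noise. Then (2.3) is the error equation of an observer with output injection $-\kappa_k$, and (2.2) describes the states compatible with zero measurements. A backward rule becomes a rule that does not know the future system matrices. Theorem 2 thus also limits every observer of this form, including Kalman filters whose weights are chosen from past and present system data.

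## 6 Illustrative Examples

The first example isolates the loss that Theorem 2 compounds.

**Example 1** Let $n=3$, $N=1$, $h_0=0$, $h_1(x)=\|x\|_1$, and $x_1=x_0+u_0(1,1,1)$. Consider the three problems with $Tw=wz^i$, where $z^i=e_i-\frac13(1,1,1)$. Each has $V(w)=|w|$, attained at $u_0=w/3$.

A linear backward rule uses the same $K_0$ in all three problems. Since $z^1+z^2+z^3=0$, some $i$ has $u:=K_0z^i\le0$. By Remark 2, for this problem

$$\max E=|2/3+u|+2|u-1/3|\ge4/3 .$$

A correction chosen with knowledge of $i$ could satisfy $K_0z^i=1/3$ and would be exact.

The second example shows that $(\mathrm C_\sigma)$ cannot be omitted from Theorem 3.

**Example 2** Let $n=N=1$, $W=U=\mathbb R$, $T=1$, $A_0=B_0=0$, $h_1=0$, and

$$h_0(x,u)=\max\{|x|,|u|\}+u .$$

Then $V\equiv0$. At the zero process, $D_0=\{(a,b)\mid |a|+|b-1|\le1\}$, and its only consistent element is the vertex $(0,0)$. For every correction, $E$ contains $[-1,1]+\kappa_0(1)$, whereas $\partial V(0)=\{0\}$. No finite factor is possible.

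## 7 Concluding Remarks

The backward procedure of [2] extends to nondifferentiable costs only with a large worst-case loss. Within the class (2.3), every backward rule loses a factor exponential in the state dimension. For linear rules under $(\mathrm C_\sigma)$, the exponent $1/2$ of the horizon cannot be lowered even in logarithmic state dimension, while in each fixed dimension the loss can be kept bounded.

We have not closed the gap between $2^{\Omega(n)}$ and $2^{O(n^3)}$. The lower bounds also do not cover randomized rules, corrections that depend on earlier stages, or recursions that store residuals in additional variables. It would be useful to know how many additional variables are needed to make the loss polynomial in $n$, uniformly in the horizon.
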